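# Completely Positive Polar Operators beyond the Ratio One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex models of two-layer ReLU networks can be trained by conditional gradient, provided that a positive semidefinite form can be approximately maximized over the nonnegative unit vectors of $\mathbb R^t$. Ganapathiraman et al. (2018) proved a ratio of $1/4$ for this polar operator, and a normalization of their argument gives $1/2$. We give a randomized polynomial-time algorithm with ratio $1/2+t^{-1/4-\epsilon}$, for every fixed $\epsilon>0$ and all large $t$. It rounds the doubly nonnegative relaxation, whose worst-case ratio we determine to be $1/2+t^{-1/4+o(1)}$. We also show that the gain over $1/2$ must be almost polynomially small. If 3SAT requires randomized time $2^{n^{\Omega(1)}}$, then for some $c>0$ no polynomial-time algorithm attains $1/2+t^{-c/\log\log t}$.

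## 1. Introduction

Convex reformulation offers a way to train latent models with global guarantees. For ReLU networks it leads naturally to completely positive (CP) matrices, which are the Gram matrices of nonnegative features (Ganapathiraman et al., 2018; Sahiner et al., 2020; Prakhya et al., 2024). The computational difficulty then lies in the cone. A conditional gradient solver meets it in the *polar operator*, which maximizes $\mathbf x'G\mathbf x$ over nonnegative unit vectors $\mathbf x\in\mathbb R^t$.

Ganapathiraman et al. (2018) observed that $G$ is positive semidefinite (PSD) in their model. Their Theorem 3 obtains a $1/4$-approximation from the positive and negative parts of a top eigenvector. Normalizing the two parts improves this to $1/2$. That estimate is familiar from quantum proofs with nonnegative amplitudes (Bassirian et al., 2024; Miyamoto, 2026, Proposition 6), and $1/2$ is the best worst-case ratio that we know from earlier work.

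In statistics the same problem is called nonnegative PCA. Asteris et al. (2014) gave guarantees that depend on the decay of the spectrum. Montanari & Richard (2016) analyzed message passing on random inputs and proposed a semidefinite relaxation. Bandeira et al. (2020) showed that on Wigner matrices this relaxation is asymptotically no better than the top eigenvalue, and gave average-case evidence that better certificates are hard to compute. The protocol of Bassirian et al. (2024) yields NP-hardness for some constant gap. These results do not say whether the relaxation can be rounded with a ratio above $1/2$ on every PSD input.

We show that it can, and we find the exponent of the gain. The problem first reduces to finding a vector near the top eigenspace whose positive part outweighs its negative part (§2). A Gaussian sample has no such bias on average. We create one by perturbing the sample with an *even* function of itself, which gives the ratio $1/2+t^{-1/4-\epsilon}$ (§3). A matching integrality gap shows that the exponent $1/4$ is optimal for this relaxation, and a reduction from 3SAT limits the gain of all efficient algorithms (§4). Measuring the gain over a trivial ratio follows Håstad & Venkatesh (2004).

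## 2. The Polar Operator and Its Relaxation

A prime denotes transposition. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Also $\langle A,B\rangle=\operatorname{tr}(A'B)$. The symbols $\ge$, $|\cdot|$ and $[\cdot]_+=\max\{\cdot,0\}$ act entrywise, while $\succeq$ is the PSD order. Our algorithm uses real arithmetic, with Gaussian sampling and $O(t^3)$-time eigendecomposition as primitives.

For a $t\times t$ matrix $G\succeq0$, the polar problem and its doubly nonnegative relaxation are

$$\operatorname{opt}(G)=\max\{\mathbf x'G\mathbf x:\ \mathbf x\ge0,\ \|\mathbf x\|\le1\},\tag{1}$$

$$\operatorname{sdp}(G)=\max\{\langle G,T\rangle:\ T\succeq0,\ T\ge0,\ \operatorname{tr}T=1\}.\tag{2}$$

Clearly $\operatorname{opt}(G)\le\operatorname{sdp}(G)\le\|G\|$. In §2 and §3 we scale $G$ so that $\|G\|=1$, and set $L=I-G$. Let $q(\mathbf x)=\mathbf x'G\mathbf x/\|\mathbf x\|^2$, with $q(\mathbf 0)=0$.

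Two simple kinds of candidate settle all but one case.

**Lemma 1.** *Let $0<\eta\le1/4$, let $\mathbf v$ be a top unit eigenvector of $G$, and let $T$ be feasible in (2) with $\langle G,T\rangle\ge\operatorname{sdp}(G)-\eta/2$. Then either one of $[\mathbf v]_+$, $[-\mathbf v]_+$ and the columns of $T$ has $q\ge(\frac12+\frac\eta4)\operatorname{sdp}(G)$, or*

$$\langle L,T\rangle\le\eta\quad\text{and}\quad\|T\|_F<3\eta.\tag{3}$$

*Proof.* Write $\mathbf v_\pm=[\pm\mathbf v]_+$. We have

$$1=\|G^{1/2}\mathbf v\|\le\sqrt{q(\mathbf v_+)}\,\|\mathbf v_+\|+\sqrt{q(\mathbf v_-)}\,\|\mathbf v_-\|\le\sqrt{q(\mathbf v_+)+q(\mathbf v_-)},$$

so one of the two parts has $q\ge1/2$. If $\langle L,T\rangle>\eta$, then $\operatorname{sdp}(G)<1-\eta/2$ and this part suffices.

Suppose instead that $\langle L,T\rangle\le\eta$ and $\|T\|_F\ge3\eta$. The columns $\mathbf t_j$ of $T$ satisfy

$$\sum_j\mathbf t_j'L\mathbf t_j=\langle L,T^2\rangle\le\eta\|T\|\le\tfrac13\|T\|_F^2=\tfrac13\sum_j\|\mathbf t_j\|^2.$$

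Hence some column has $q\ge2/3$. □

**A first improvement.** Take $\eta=1/(4\|G\|_F)$. Then (3) is impossible, since it would give $3/4\le\langle G,T\rangle\le\|G\|_F\|T\|_F<3/4$. So Lemma 1 already yields the deterministic ratio $\frac12+\frac1{16\sqrt{\operatorname{rank}G}}$ in every dimension.

To go further we must handle (3). Define the *skew* of a vector by

$$F(\mathbf y)=\sum_i y_i|y_i|=2\|[\mathbf y]_+\|^2-\|\mathbf y\|^2,$$

and put $Z(\mathbf u)=F(G\mathbf u)-\mathbf u'L\mathbf u-\eta\|\mathbf u\|^2$.

**Lemma 2.** *If $Z(\mathbf u)>0$, then $\mathbf x=[G\mathbf u]_+$ satisfies $q(\mathbf x)>(1+\eta)/2$.*

*Proof.* Since $G^2+L-G=L^2\succeq0$ and $I\succeq G$,

$$2\|\mathbf x\|^2=\|G\mathbf u\|^2+F(G\mathbf u)>\mathbf u'(G^2+L+\eta I)\mathbf u\ge(1+\eta)\,\mathbf u'G\mathbf u.$$

In particular $\mathbf x\ne\mathbf 0$, so $\mathbf u'G\mathbf u>0$. Cauchy–Schwarz gives $\|\mathbf x\|^4=(\mathbf x'G\mathbf u)^2\le(\mathbf x'G\mathbf x)(\mathbf u'G\mathbf u)$. Thus $q(\mathbf x)\ge\|\mathbf x\|^2/\mathbf u'G\mathbf u>(1+\eta)/2$. □

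## 3. Rounding with an Even Perturbation

Under (3), a sample $\mathbf a\sim N(\mathbf 0,T)$ pays an expected penalty of at most $2\eta$ in $Z$, and its expected skew is zero. We will apply an even polynomial to each coordinate of $G\mathbf a$, multiply the result by a truncation of $T$, and add it to $\mathbf a$. Up to small powers of $t$, this creates a skew of order $1/(\eta\sqrt t)$. The skew exceeds the penalty when $\eta$ is somewhat below $t^{-1/4}$.

### 3.1. Choosing the degree and the weights

The covariance of $G\mathbf a$ is $C=GTG$. Since $I-2L\preceq G^2\preceq I$, condition (3) gives $1/2\le\operatorname{tr}C\le1$. Set $\sigma_i=\sqrt{C_{ii}}$ and $\rho_{ij}=C_{ij}/(\sigma_i\sigma_j)$, with $\rho_{ij}=0$ if $\sigma_i\sigma_j=0$.

The coordinates may have very different variances, and they may form highly correlated clusters. The next lemma finds a degree and weights that compensate for both effects. Its proof is in Appendix A.

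**Lemma 3.** *Let $C\succeq0$ have trace in $[1/2,1]$, let $s\ge1$ be an integer, and put $\Gamma=(4t)^{1/s}$. In $O(st^2)$ operations one can find $k\in\{2,4,8,\dots,2^s\}$ and $\mathbf w\ge0$, with $w_j=0$ whenever $\sigma_j=0$, such that the nonnegative matrices*

$$K_{ij}=w_i\rho_{ij}^kw_j,\qquad Y_{ij}=\sigma_i\rho_{ij}^kw_j$$

*satisfy*

$$\|K\|\le4t,\qquad\|Y\|\le\sqrt\Gamma,\qquad\langle|C|,Y\rangle\ge\frac1{4s\Gamma}.$$

### 3.2. Algorithm and approximation guarantee

Let $H_k$ be the Hermite polynomial of degree $k$, normalized to have unit second moment under $N(0,1)$. We use two standard facts (Janson, 1997). First, standard Gaussians $\xi,\tilde\xi$ that are jointly Gaussian with correlation $\rho$ satisfy

$$\mathbb E[f(\xi)H_k(\tilde\xi)]=\rho^k\,\mathbb E[f(\xi)H_k(\xi)]\tag{4}$$

whenever $\mathbb Ef(\xi)^2<\infty$. Second, a polynomial $p$ of degree at most $k$ in jointly Gaussian variables satisfies

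$$(\mathbb E|p|^r)^{1/r}\le(r-1)^{k/2}(\mathbb Ep^2)^{1/2}\qquad(r\ge2).\tag{5}$$

---

**Algorithm 1:** Polar operator for $G\succeq0$ with $\|G\|=1$

1. Set $\eta=4t^{-1/4-\epsilon}$, $s=\lceil2/\epsilon\rceil$, $\Gamma=(4t)^{1/s}$ and $\tau=\eta^{1/s}$.
2. Find a feasible $T$ for (2) within $\eta/2$ of optimal. Record the candidates of Lemma 1. If (3) fails, go to step 6.
3. Obtain $k$ and $\mathbf w$ from Lemma 3 with $C=GTG$.
4. Form $\tilde T$ from $T$ by setting to zero all eigenvalues above $\Gamma^2\eta^2$.
5. Repeat $t$ times:
   - Draw independent $\mathbf a,\mathbf b\sim N(\mathbf 0,T)$.
   - Set $h_j=w_jH_k((G\mathbf a)_j/\sigma_j)$, with $h_j=0$ if $w_j=0$.
   - Set $\mathbf d=\tilde T\mathbf h/(2\Gamma\eta\sqrt t)$ and $\mathbf u_\theta=\mathbf a+\mathbf b+\theta\mathbf d$.
   - Record $[G\mathbf u_\theta]_+$ for $\theta=0,\pm\tau,\dots,\pm s\tau$.
6. Return the recorded vector with the largest $q$, scaled to unit length.

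---

**Theorem 1.** *Fix $\epsilon\in(0,1/8]$. For all $t\ge t_0(\epsilon)$ and every $t\times t$ matrix $G\succeq0$, with probability $1-\exp(-\Omega(t^{1/4}))$ Algorithm 1 returns a nonnegative unit vector $\mathbf x$ such that*

$$\mathbf x'G\mathbf x\ \ge\ \Big(\frac12+t^{-1/4-\epsilon}\Big)\operatorname{sdp}(G)\ \ge\ \Big(\frac12+t^{-1/4-\epsilon}\Big)\operatorname{opt}(G).$$

*It solves (2) once, to inverse-polynomial accuracy, and uses $O(t^3)$ further operations.*

*Proof.* The operation count is immediate. By Lemmas 1 and 2, we may assume (3), and it suffices to show that step 5 finds some $\mathbf u_\theta$ with $Z(\mathbf u_\theta)>0$.

Implied constants depend only on $\epsilon$. In particular, $s$ and $k\le2^s$ are bounded. As $t\to\infty$ we have $\Gamma\to\infty$ and $s\tau\to0$. Since $s\ge16$, also $\eta\Gamma^3\to0$.

*Step 1: the penalty.* By (4), $\mathbb E\mathbf h\mathbf h'=K$. Therefore

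$$\mathbb E\mathbf d\mathbf d'=\frac{\tilde TK\tilde T}{4t\Gamma^2\eta^2}\preceq\frac{\tilde T^2}{\Gamma^2\eta^2}\preceq T.\tag{6}$$

The vector $\mathbf d$ is an even function of $\mathbf a$, and $\mathbf b$ is centered and independent of $\mathbf a$. So all cross moments vanish, and $\mathbb E\mathbf u_\theta\mathbf u_\theta'\preceq3T$ for $|\theta|\le1$. With $\phi(\theta)=\mathbb EF(G\mathbf u_\theta)$, this gives

$$\mathbb EZ(\mathbf u_\theta)\ge\phi(\theta)-6\eta\qquad(|\theta|\le1).\tag{7}$$

Negating $\mathbf a$ and $\mathbf b$ turns $\mathbf u_\theta$ into $-\mathbf u_{-\theta}$, so $\phi$ is odd.

*Step 2: smoothness of $\phi$.* Put $\mathbf y=G\mathbf a$ and $\mathbf z=G\mathbf d$. By (6), $\mathbb Ez_i^2\le\sigma_i^2$. Coordinates of $G\mathbf u_\theta$ with $\sigma_i=0$ vanish almost surely, and we omit them. Let $\Psi(x)=\mathbb E[(x+\xi)|x+\xi|]$ with $\xi\sim N(0,1)$. Integrating out $\mathbf b$ gives

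$$\phi(\theta)=\sum_i\sigma_i^2\,\mathbb E\,\Psi\Big(\frac{y_i+\theta z_i}{\sigma_i}\Big).$$

Direct differentiation yields $\Psi^{(3)}=4\varphi$, where $\varphi$ is the standard Gaussian density. Thus $\Psi^{(s)}$ is bounded. Each $z_i$ is a polynomial of degree at most $k$ in $\mathbf a$, so (5) gives, for all $\theta$,

$$|\phi^{(s)}(\theta)|\le\sup|\Psi^{(s)}|\cdot\sum_i\sigma_i^2\,\mathbb E|z_i/\sigma_i|^s=O(1).\tag{8}$$

*Step 3: the slope at zero.* By (4),

$$\phi^{(1)}(0)=\sum_i\sigma_i\,\mathbb E[\Psi^{(1)}(y_i/\sigma_i)\,z_i]=\frac{c_k}{2\Gamma\eta\sqrt t}\,\langle G\tilde T,Y\rangle,\tag{9}$$

where $c_k=\mathbb E[\Psi^{(1)}(\xi)H_k(\xi)]$. Gaussian integration by parts shows that

$$c_k=\frac{\mathbb E\Psi^{(k+1)}(\xi)}{\sqrt{k!}}=\frac4{\sqrt{k!}}(\varphi*\varphi)^{(k-2)}(0).$$

This is nonzero, because $k$ is even and $(\varphi*\varphi)(x)=e^{-x^2/4}/\sqrt{4\pi}$.

To bound the inner product in (9), note that

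$$\|LT\|_*\le\|LT^{1/2}\|_F\|T^{1/2}\|_F=\langle L^2,T\rangle^{1/2}\le\sqrt\eta.$$

The eigenvalues removed from $T$ sum to at most $\|T\|_F^2/(\Gamma\eta)^2\le9/\Gamma^2$. The identities $T-C=LT+GTL$ and $T-G\tilde T=LT+G(T-\tilde T)$ now give

$$\|T-C\|_*\le2\sqrt\eta,\qquad\|T-G\tilde T\|_*\le\sqrt\eta+9/\Gamma^2.$$

Since $T$ is entrywise nonnegative, $T\ge|C|-|T-C|$. Changing the signs of entries of the nonnegative matrix $Y$ cannot increase its spectral norm. Hence $\langle|T-C|,Y\rangle\le\|T-C\|_*\|Y\|$. Combining these estimates with Lemma 3,

$$\langle G\tilde T,Y\rangle\ge\frac1{4s\Gamma}-\sqrt\Gamma\Big(3\sqrt\eta+\frac9{\Gamma^2}\Big)\ge\frac1{8s\Gamma}$$

for large $t$. Consequently

$$|\phi^{(1)}(0)|=\Omega\Big(\frac1{\Gamma^2\eta\sqrt t}\Big).\tag{10}$$

*Step 4: from slope to value.* We use interpolation, as Barak et al. (2015) do for odd constraint satisfaction problems. Suppose that $|\phi(j\tau)|\le7\eta$ for $j=0,\dots,s-1$. By (8) and $\tau^s=\eta$, the Taylor polynomial of $\phi$ at zero of degree $s-1$ is also $O(\eta)$ at these points. View it as a polynomial in $j$. Lagrange interpolation bounds its linear coefficient $\tau\phi^{(1)}(0)$ by $O(\eta)$.

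Since $1/\tau\le\Gamma$, we obtain $|\phi^{(1)}(0)|=O(\Gamma\eta)$. Then (10) forces $\Gamma^3\eta^2\sqrt t=\Omega(1)$. But

$$\Gamma^3\eta^2\sqrt t=O(t^{3/s-2\epsilon})=O(t^{-\epsilon/2}),$$

a contradiction for large $t$. As $\phi$ is odd, one of the values of $\theta$ tried by the algorithm has $\phi(\theta)>7\eta$. For this $\theta$, (7) gives $\mathbb EZ(\mathbf u_\theta)\ge\eta$.

*Step 5: the success probability.* We have $|Z(\mathbf u)|\le3\|\mathbf u\|^2$. Applying (5) to each coordinate and then Minkowski's inequality gives

$$\mathbb E\|\mathbf u_\theta\|^4\le9^k(\mathbb E\|\mathbf u_\theta\|^2)^2=O(1).$$

By Cauchy–Schwarz, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=\Omega(\eta^2)$. The $t$ trials are independent and $t\eta^2\ge t^{1/4}$, which proves the claim. □

**Consequence for the two-layer model.** The objective of Ganapathiraman et al. (2018) is $J(T)=\frac12\operatorname{tr}T+g(T)$ over CP matrices. Here $g$ is a maximum of affine functions with negative semidefinite slopes, so it is nonincreasing in the PSD order. Theorem 1 bounds the cost of replacing the CP cone by the doubly nonnegative cone.

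**Corollary 1.** *Let $t\ge t_0(\epsilon)$ and $\alpha=\frac12+t^{-1/4-\epsilon}$. For every $T\succeq0$ with $T\ge0$, there is a CP matrix $\hat T\succeq T$ with $\operatorname{tr}\hat T\le\alpha^{-1}\operatorname{tr}T$. In particular, $J(\hat T)\le\frac1{2\alpha}\operatorname{tr}T+g(T)$.*

*Proof.* We may assume $\operatorname{tr}T=1$. Let $\mathcal S=\operatorname{conv}\{\mathbf x\mathbf x':\mathbf x\ge0,\|\mathbf x\|\le1\}$. The set $\mathcal S-\{M:M\succeq0\}$ is closed and convex. If it omitted $\alpha T$, a separating symmetric matrix $G$ would be PSD and would satisfy $\alpha\langle G,T\rangle>\operatorname{opt}(G)$. This contradicts Theorem 1. □

## 4. Limits of Approximation

### 4.1. The exponent is optimal for the relaxation

We adapt a device of Bandeira et al. (2020), who make a random projector nonnegative by adding a multiple of $\mathbf 1\mathbf 1'$. The rank that matches Theorem 1 is about $\sqrt t$.

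**Theorem 2.** *For every large $t$ there is a nonzero $t\times t$ matrix $G\succeq0$ with*

$$\operatorname{opt}(G)\le\Big(\frac12+O\big((\log t/t)^{1/4}\big)\Big)\operatorname{sdp}(G).$$

*Hence, by Theorem 1,*

$$\min_{G\succeq0,\ G\ne0}\ \frac{\operatorname{opt}(G)}{\operatorname{sdp}(G)}=\frac12+t^{-1/4+o(1)}.$$

*Proof.* Let $d=\lceil\sqrt{t\log t}\rceil$ and $\delta=\sqrt{12\log t/d}$. Take $G=AA'$, where $A\in\mathbb R^{t\times d}$ has independent $N(0,1)$ entries.

The quantity $\sqrt{\operatorname{opt}(G)}$ is the maximum of $\mathbf x'A\mathbf u$ over unit vectors $\mathbf x\ge0$ and $\mathbf u$. Compare this process with $\mathbf g_1'\mathbf x+\mathbf g_2'\mathbf u$, for independent standard Gaussian vectors $\mathbf g_1,\mathbf g_2$. The Sudakov–Fernique inequality bounds the expected maximum by $\sqrt{t/2}+\sqrt d$ (Vershynin, 2018, §7.2–7.3). The maximum is 1-Lipschitz in $A$, so Gaussian concentration gives, with probability $1-o(1)$,

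$$\operatorname{opt}(G)\le(\sqrt{t/2}+2\sqrt d)^2.$$

For $i\ne j$ we have $\mathbb Ee^{-\delta G_{ij}/2}=(1-\delta^2/4)^{-d/2}\le e^{d\delta^2/4}$. Therefore $\Pr[G_{ij}<-\delta d]\le e^{-d\delta^2/4}=t^{-3}$. By a union bound and Chebyshev's inequality, with probability $1-o(1)$ the matrix

$$T=\frac{G+\delta d\,\mathbf 1\mathbf 1'}{\operatorname{tr}G+\delta dt}$$

is feasible in (2) and $\operatorname{tr}G\ge(1-\delta)dt$. Since $\|G\|_F^2\ge(\operatorname{tr}G)^2/d$,

$$\operatorname{sdp}(G)\ge\frac{(\operatorname{tr}G)^2}{d(\operatorname{tr}G+\delta dt)}\ge(1-\delta)^2t.$$

Both $\delta$ and $\sqrt{d/t}$ are $O((\log t/t)^{1/4})$. □

### 4.2. The gain of any efficient algorithm is almost polynomially small

We start from the PCP theorem (Arora et al., 1998). It provides a constant $\gamma\in(0,1)$ and a polynomial-time map from 3CNF formulas to *gap formulas*, which have three distinct variables in each clause. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least a $\gamma$ fraction of the output clauses.

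Like Guruswami et al. (2012) and Briët et al. (2015), we encode consistency by a quadratic form and then apply a central limit test to each block of coordinates. To make the error exponentially small, we tensorize with a comparison argument of Dinur & Steurer (2014). The test uses centered Bernoulli variables, which Bandeira et al. (2020) also used to form nearly nonnegative vectors. Both lemmas are proved in Appendix A.

**Lemma 4.** *Let $\lambda=1-\gamma/364$. From a gap formula with $m$ clauses one can compute in polynomial time a rational matrix $P$ of order $7m$ with $0\preceq P\preceq I$. For every $r\ge1$, the coordinates of $P^{\otimes r}$ fall into $m^r$ explicit blocks of size $7^r$, and the following hold.*

1. *If the formula is satisfiable, $P^{\otimes r}$ fixes a unit vector each of whose blocks is a nonnegative multiple of a coordinate vector.*
2. *Otherwise, whenever $\mathbf x=(P^{\otimes r})^{1/2}\mathbf u$ with $\|\mathbf u\|\le1$, its blocks $\mathbf x_\beta$ satisfy $\sum_\beta\|\mathbf x_\beta\|_\infty^2\le\lambda^r$.*

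**Lemma 5.** *Let $Q$ be a large integer, $1/Q\le p\le1/2$ and $N=Q^8$. Let $\zeta$ be a Bernoulli$(p)$ variable, centered and scaled to variance one. Let $A\in\mathbb R^{N\times Q}$ have independent entries distributed as $\zeta/\sqrt N$. With probability at least $0.99$, for all $j$ and all $\mathbf x\in\mathbb R^Q$,*

$$\|[A\mathbf e_j]_+\|^2\ge1-2p,\qquad\|[A\mathbf x]_+\|^2\le\Big(\frac12+p\Big)\|\mathbf x\|^2+\frac{C_0}{\sqrt p}\|\mathbf x\|\,\|\mathbf x\|_\infty,$$

*where $C_0$ is an absolute constant.*

**Theorem 3.** *There are $c_0>0$ and a randomized reduction with the following property. Given a 3CNF formula of size $n$ and a sufficiently large integer $r$, it runs in time $n^{O(r)}$ and outputs a rational $G\succeq0$ of order $t=n^{\Theta(r)}$. With probability at least $0.99$,*

$$\operatorname{opt}(G)\ge1-2^{-c_0r}\ \text{ if the formula is satisfiable},\qquad\operatorname{opt}(G)\le\tfrac12+2^{-c_0r}\ \text{ otherwise}.$$

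*Consequently, no randomized polynomial-time algorithm for (1) has, for all large $t$,*

- *(a) the ratio $\frac12+2^{-(\log t)^{1-\epsilon}}$ for a fixed $\epsilon\in(0,1)$, unless 3SAT has a randomized quasi-polynomial-time algorithm;*
- *(b) the ratio $\frac12+t^{-c/\log\log t}$, unless 3SAT has a randomized $O(2^{n^a})$-time algorithm. Here $a>0$ is arbitrary and $c=c(a)>0$.*

*Proof.* Pass to a gap formula with $m=n^{O(1)}$ clauses, repeating all clauses if necessary so that $m\ge n$. Let $Q=7^r$, and let $p$ be the largest integer power of two not exceeding $\lambda^{r/3}$. Take $P$ from Lemma 4 and $A$ from Lemma 5, and set

$$G=(I\otimes A)\,P^{\otimes r}\,(I\otimes A)',$$

where $I\otimes A$ applies $A$ to each block. This matrix is rational and PSD, of order $t=m^r7^{8r}$.

For any matrix $W$, exchanging two maximizations gives $\operatorname{opt}(WW')=\max_{\|\mathbf u\|\le1}\|[W\mathbf u]_+\|^2$. Hence

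$$\operatorname{opt}(G)=\max\Big\{\sum_\beta\|[A\mathbf x_\beta]_+\|^2:\ \mathbf x=(P^{\otimes r})^{1/2}\mathbf u,\ \|\mathbf u\|\le1\Big\}.$$

In the satisfiable case, the fixed vector of Lemma 4 has value at least $1-2p$. In the other case, $\|\mathbf x\|\le1$ and Cauchy–Schwarz give

$$\operatorname{opt}(G)\le\tfrac12+p+C_0p^{-1/2}\lambda^{r/2}=\tfrac12+O(\lambda^{r/3}).$$

This proves the first assertion. For large $r$, any ratio of at least $\frac12+2\cdot2^{-c_0r}$ distinguishes the two cases.

For (a), take $r=\lceil(\log n)^{2/\epsilon}\rceil$. Then $t$ is quasi-polynomial in $n$, and $(\log t)^{1-\epsilon}=o(r)$. For (b), take $r=\lceil n^{a/2}\rceil$. Then $\log t=o(n^a)$ and $\log t/\log\log t=O(r/a)$, so a sufficiently small $c$ works. □

## 5. Conclusions and Future Work

The polar operator over trace-bounded CP matrices admits the ratio $1/2+t^{-1/4-\epsilon}$ on PSD inputs, and no rounding measured against the doubly nonnegative relaxation can improve the exponent $1/4$. The guarantee is asymptotic, and it requires a semidefinite program where the ratio $1/2$ requires only an eigenvector.

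Two questions remain. A stronger relaxation might give a better exponent, since Theorem 3 excludes only gains of $t^{-c/\log\log t}$ or more. Also, our lower bounds concern arbitrary PSD matrices, so the particular gradients that arise in training may be easier.

## A. Proofs

### Proof for Lemma 3

Put $\mu_i=\sigma_i^2$ and $D_j(a)=\sum_i\mu_i|\rho_{ij}|^a$ for $a\ge1$. The indices with $\mu_j\ge1/(4t)$ have total $\mu$-mass at least $1/4$. Each of them satisfies

$$1\ge D_j(1)\ge D_j(2)\ge D_j(4)\ge\dots\ge D_j(2^s)\ge\frac1{4t}=\Gamma^{-s}.$$

So each has $D_j(k/2)\le\Gamma D_j(k)$ for some $k\in\{2,4,\dots,2^s\}$. We can therefore choose one $k$ for which

$$\mathcal B=\{j:\ \mu_j\ge1/(4t),\ D_j(k/2)\le\Gamma D_j(k)\}$$

has mass at least $1/(4s)$. Write $D_j=D_j(k)$. Set $w_j=\sigma_j/D_j$ on $\mathcal B$ and $w_j=0$ elsewhere. Repeated squaring computes all these quantities in $O(st^2)$ operations.

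From $2|b_jb_l|\le b_j^2+b_l^2$ we get, for all real $b_j$,

$$\sum_{j,l\in\mathcal B}\mu_j\mu_l|\rho_{jl}|^a|b_jb_l|\le\sum_{j\in\mathcal B}\mu_jD_j(a)\,b_j^2.\tag{11}$$

*The norm of $K$.* Apply (11) with $a=k$ and $b_j=x_j/(\sigma_jD_j)$. This gives

$$|\mathbf x'K\mathbf x|\le\sum_{j\in\mathcal B}x_j^2/D_j\le4t\|\mathbf x\|^2.$$

*The norm of $Y$.* Fix $i$ and let $R_i=\sum_{j\in\mathcal B}\mu_j\rho_{ij}^k/D_j$. By the Schur product theorem, $(\rho_{jl}^{k/2})_{j,l}$ is the Gram matrix of vectors $\mathbf f_j$ of norm at most one. With $b_j=\rho_{ij}^{k/2}/D_j$, we have $R_i=\mathbf f_i'\sum_{j\in\mathcal B}\mu_jb_j\mathbf f_j$. By (11) with $a=k/2$,

$$R_i^2\le\Big\|\sum_{j\in\mathcal B}\mu_jb_j\mathbf f_j\Big\|^2\le\sum_{j\in\mathcal B}\mu_j\frac{D_j(k/2)}{D_j^2}\rho_{ij}^k\le\Gamma R_i.$$

Thus $R_i\le\Gamma$. Cauchy–Schwarz now gives

$$\|Y\mathbf x\|^2\le\sum_i\mu_iR_i\sum_{j\in\mathcal B}\frac{\rho_{ij}^kx_j^2}{D_j}\le\Gamma\sum_{j\in\mathcal B}x_j^2.$$

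*The inner product.* By Cauchy–Schwarz and $k-1\ge k/2$, every $j\in\mathcal B$ satisfies

$$D_j^2\le D_j(k-1)D_j(k+1)\le\Gamma D_j\,D_j(k+1).$$

Hence

$$\langle|C|,Y\rangle=\sum_{j\in\mathcal B}\mu_j\frac{D_j(k+1)}{D_j}\ge\frac1{4s\Gamma}.\qquad\square$$

### Proof for Lemma 4

*Construction.* Index the coordinates by pairs $(c,\ell)$, where $c$ is a clause and $\ell$ is one of its seven satisfying assignments. Adjoin to all clauses a common dummy variable, to which every $\ell$ assigns zero. Each clause now has four variables. For a vector $\mathbf h$, a variable $i\in c$ and a bit $b$, let

$$\pi_{cib}=\sum_{\ell:\,\ell_i=b}h_{c\ell}.$$

Let $\bar\pi_{ib}$ be the average of $\pi_{cib}$ over the $n_i$ clauses that contain $i$. Define a symmetric matrix $M$ and nonnegative matrices $E,S$ by

$$\mathbf h'M\mathbf h=\sum_c\sum_{i\in c}\sum_b\pi_{cib}^2,\qquad(E\mathbf h)_{ib}=\sqrt{n_i}\,\bar\pi_{ib},\qquad(S\mathbf h)_c=\sum_\ell h_{c\ell}.$$

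Then

$$\mathbf h'(M-E'E)\mathbf h=\sum_c\sum_{i\in c}\sum_b(\pi_{cib}-\bar\pi_{ib})^2.\tag{12}$$

The matrix $M$ is block diagonal with $7\times7$ blocks. Its entries lie in $[0,4]$ and its diagonal entries equal $4$. Thus $0\preceq M-E'E\preceq28I$. Set

$$P=I-(M-E'E)/28.$$

This matrix is rational, and $0\preceq P\preceq I$. Entrywise,

$$|P|\le\tfrac67S'S+\tfrac1{28}E'E=B'B,\tag{13}$$

where the nonnegative matrix $B$ stacks $\sqrt{6/7}\,S$ on $E/\sqrt{28}$. The blocks of $P^{\otimes r}$ are indexed by $r$-tuples of clauses.

*Satisfiable formulas.* Let $\mathbf h$ select in each clause the restriction of one satisfying assignment. Then (12) vanishes, so $P\mathbf h=\mathbf h$. The vector $(\mathbf h/\sqrt m)^{\otimes r}$ proves part 1.

*Unsatisfiable formulas.* We first show that

$$\|B\mathbf h\|^2\le\lambda\|S\mathbf h\|^2\qquad\text{for all }\mathbf h\ge0.\tag{14}$$

Write $\boldsymbol\nu=S\mathbf h$, and let $\bar\nu$ be its mean. Since $\nu_c=\pi_{ci0}+\pi_{ci1}$ for each $i\in c$, (12) gives

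$$\Delta:=4\|\boldsymbol\nu\|^2-\|E\mathbf h\|^2=\sum_c\sum_{i\in c}\Delta_{ci},\qquad\Delta_{ci}=2\pi_{ci0}\pi_{ci1}+\sum_b(\pi_{cib}-\bar\pi_{ib})^2\ge0.$$

The dummy variable contributes $\Delta_0=\sum_c(\nu_c-\bar\nu)^2$ to this sum.

Give each original variable a value $z_i$ that maximizes $\bar\pi_{ib}$ over $b$. Fix $c$ and an original variable $i\in c$. Put $x=\pi_{c,i,1-z_i}$ and $y=\pi_{c,i,z_i}$, and let $e_x,e_y$ be their deviations from the corresponding averages. The choice of $z_i$ gives $x-y\le e_x-e_y$. Hence

$$x^2\le xy+x(e_x-e_y)\le xy+\tfrac12x^2+e_x^2+e_y^2,$$

and so $x^2\le2\Delta_{ci}$.

If $\mathbf z$ violates $c$, then every $\ell$ disagrees with $\mathbf z$ on one of the three original variables of $c$. Summing over these variables, $\nu_c\le\sum_i\pi_{c,i,1-z_i}$, and therefore $\nu_c^2\le6\sum_i\Delta_{ci}$. At least $\gamma m$ clauses are violated, so

$$\gamma m\bar\nu^2\le2\sum_{c\text{ violated}}\nu_c^2+2\Delta_0\le12(\Delta-\Delta_0)+2\Delta_0\le12\Delta.$$

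It follows that $\|\boldsymbol\nu\|^2=m\bar\nu^2+\Delta_0\le13\Delta/\gamma$. Since $\|B\mathbf h\|^2=\|\boldsymbol\nu\|^2-\Delta/28$, this proves (14).

Now let $\mathbf h$ be a nonnegative tensor of order $r$. Applying $B$ or $S$ along all axes but one leaves a nonnegative tensor, so (14) holds on each fibre along the remaining axis. Replacing $B$ by $S$ one axis at a time gives

$$\|B^{\otimes r}\mathbf h\|^2\le\lambda^r\|S^{\otimes r}\mathbf h\|^2.$$

Given $\mathbf x$ as in part 2, let $\mathbf f$ keep one entry of largest magnitude in each block and vanish elsewhere. Then $\|S^{\otimes r}|\mathbf f|\|=\|\mathbf f\|$, and (13) yields

$$\|\mathbf f\|^2=\mathbf f'\mathbf x\le(\mathbf f'P^{\otimes r}\mathbf f)^{1/2}\le\|B^{\otimes r}|\mathbf f|\|\le\lambda^{r/2}\|\mathbf f\|.$$

Therefore $\sum_\beta\|\mathbf x_\beta\|_\infty^2=\|\mathbf f\|^2\le\lambda^r$. □

### Proof for Lemma 5

By homogeneity it suffices to treat unit vectors $\mathbf x$. Let $\boldsymbol\zeta$ consist of $Q$ independent copies of $\zeta$, and put $f(\mathbf x)=\mathbb E[\boldsymbol\zeta'\mathbf x]_+^2$. Direct calculation gives $f(\mathbf e_j)=1-p$.

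We use the nonuniform Berry–Esseen inequality of Bikelis (1966). For independent centered variables $X_j$ of total variance one, $\xi\sim N(0,1)$ and every real $a$, it states that

$$\Big|\Pr\Big[\sum_jX_j>a\Big]-\Pr[\xi>a]\Big|\le\frac{C_1\sum_j\mathbb E|X_j|^3}{1+|a|^3},$$

with an absolute constant $C_1$. Take $X_j=x_j\zeta_j$. Since $|\zeta|\le p^{-1/2}$, the third absolute moments sum to at most $p^{-1/2}\|\mathbf x\|_\infty$. Integrating against $2a\,da$ over $a>0$ gives

$$|f(\mathbf x)-\tfrac12|\le C_0p^{-1/2}\|\mathbf x\|_\infty.$$

It remains to compare $f(\mathbf x)$ with its empirical mean $\|[A\mathbf x]_+\|^2$. We have $\|\boldsymbol\zeta\|^2\le Q/p\le Q^2$. So on the unit ball, the map $\mathbf x\mapsto[\boldsymbol\zeta'\mathbf x]_+^2$ takes values in $[0,Q^2]$ and is $2Q^2$-Lipschitz.

Choose a $1/(8Q^3)$-net of the unit sphere with at most $(24Q^3)^Q$ points. At each point, Hoeffding's inequality bounds the probability of a deviation above $1/(2Q)$ by $2e^{-Q^2/2}$. For large $Q$, with probability at least $0.99$ no point of the net has such a deviation. The deviation on the whole sphere is then at most

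$$\frac1{2Q}+\frac{4Q^2}{8Q^3}=\frac1Q\le p,$$

which gives both inequalities. □
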